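# Covariance-Free Sample Complexity of Learning the Finite-Horizon Kalman Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many output trajectories are needed to learn a Kalman filter of horizon $M$ to relative accuracy $\epsilon$ when the time-varying noise covariances are arbitrary. Firstly, we give a regression method that needs $O(mM/\epsilon)$ trajectories of an $m$-output system, with an absolute constant. Secondly, for scalar systems we give a method based on isotonic regression that needs only $O(\epsilon^{-3/2}+\epsilon^{-1}\ln M)$ trajectories. Thirdly, we prove matching lower bounds. The exponent $3/2$ is optimal for scalar systems, and linear growth in $M$ is unavoidable for every observable, invertible system with at least two states.

## 1 Introduction

The Kalman filter (KF) depends on noise covariances that are rarely known. Adaptive filtering recovers the covariances, or the gain, from output data [2, 3]. For constant covariances, the gain can also be learned by policy optimization [4, 5, 6] or prediction error minimization [7], and the predictor by online learning [8, 9].

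Li and Ni [1] treat the finite-horizon problem, in which the model parameters are known and the covariances may change at every step. They minimize a look-ahead prediction cost over $L$ independent trajectories and reach additive error $\epsilon$ with $L=O(\epsilon^{-2}\ln(1/\delta))$. The hidden constant depends on the extreme eigenvalues of the unknown covariances, so a user cannot evaluate it.

We ask whether some number of trajectories gives relative accuracy $\epsilon$ *whatever the covariances are*, and what the least such number $L^*$ is. To our knowledge, this question has not been studied. For state dimension $N$, output dimension $m$, horizon $M\ge N$ and failure probability $\delta$, the answer is

$$
L^*\asymp\frac1\epsilon\times
\begin{cases}
\min\{M,\ \epsilon^{-1/2}+\ln M\}+\ln(1/\delta), & N=1,\\[2pt]
mM+\ln(1/\delta), & N\ge2,
\end{cases}\tag{1}
$$

with absolute constants. The contributions are the following.

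- We improve the rate $\epsilon^{-2}$ of [1] to $\epsilon^{-1}$. For relative error, the bound involves neither the covariances nor the stability or conditioning of the system.
- For scalar systems, we reduce the dependence on the horizon to $\ln M$. On long horizons, the optimal rate contains a nonparametric term $\epsilon^{-3/2}$.
- For every system with $N\ge2$, we show that the problem is as hard as an unstructured regression on all past outputs. This also holds for the summed cost of [1].

Section 2 formulates the problem. Sections 3 and 4 present the two methods, and Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 gives an example.

*Notation.* The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $\mathrm{col}$ for vertical stacking. Sample variances and covariances, marked by hats, are uncentered second moments.

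## 2 Problem formulation

### 2.1 Kalman filter

Let $T=M+N$, and consider

$$
x_t=Ax_{t-1}+\omega_t,\qquad y_t=Cx_t+v_t,\qquad t=1,\dots,T,
$$

with $x_t\in\mathbb R^N$ and $y_t\in\mathbb R^m$. The vectors $x_0,\omega_t,v_t$ are independent centered Gaussians with covariances $P_0,Q_t,R_t$. A known nonzero mean of $x_0$ can be subtracted. The collection $\theta=(P_0,\{Q_t\},\{R_t\})$ is unknown and is only required to be positive definite.

**Assumption 1.** The known pair $(C,A)$ is observable, $A$ is invertible, and $C$ has full row rank.

The first two conditions are those of [1]. By the third, $N=1$ implies $m=1$.

Gains $\mathbf K=(K_1,\dots,K_M)$ define the filter

$$
\hat x_0=0,\qquad \hat x_t=A\hat x_{t-1}+K_t(y_t-CA\hat x_{t-1}).
$$

The indices of $K$, $Q$ and $\omega$ are shifted by one relative to [1]. The Kalman gains $\mathbf K^*$ give $\hat x_t^*=\mathbb E[x_t\mid y_1,\dots,y_t]$, with error covariance $P_t$. The innovations $\nu_t=y_t-CA\hat x^*_{t-1}$ are independent, with covariances $H_t$.

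### 2.2 Minimax formulation

The cost of [1] is $f_1=\sum_{t=1}^MJ_t$, where

$$
J_t(\mathbf K)=\sum_{j=1}^N\mathbb E|y_{t+j}-CA^j\hat x_t|^2 .
$$

We call $\mathbf K$ *$\epsilon$-accurate* if $J_t(\mathbf K)\le(1+\epsilon)J_t(\mathbf K^*)$ for every $t=1,\dots,M$. A learner is a possibly randomized map from $L$ independent copies of $(y_1,\dots,y_T)$ to gains. Its cost is evaluated on a fresh trajectory.

**Problem 1.** Find the least $L=L^*$ for which some learner returns $\epsilon$-accurate gains with probability at least $1-\delta$ under every $\theta$.

Throughout, $0<\epsilon\le1$ and $0<\delta\le1/4$.

### 2.3 The normalized error

For $0\le t\le M$, let

$$
Y_t=\mathrm{col}(y_{t+1},\dots,y_T),\qquad O_t=\mathrm{col}(CA,\dots,CA^{T-t}),
$$

$$
\Gamma_t=\mathrm{Cov}(Y_t-O_t\hat x_t^*),\qquad \Omega_t=O_t^\top\Gamma_t^{-1}O_t\succ0 .
$$

We measure the error of a filter by $X_t=\Omega_t^{1/2}\,\mathrm{Cov}(\hat x_t-\hat x_t^*)\,\Omega_t^{1/2}$. Define

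$$
U_t=\Omega_t^{1/2}(A-K_t^*CA)\Omega_{t-1}^{-1/2},\quad
V_t=H_t^{-1/2}CA\,\Omega_{t-1}^{-1/2},\quad
G_t=\Omega_t^{1/2}(K_t-K_t^*)H_t^{1/2}.
$$

**Lemma 1.** For any $\mathbf K$, we have $X_0=0$ and

$$
U_t^\top U_t+V_t^\top V_t=I,\tag{2}
$$

$$
X_t=(U_t-G_tV_t)X_{t-1}(U_t-G_tV_t)^\top+G_tG_t^\top,\tag{3}
$$

$$
\mathrm{Cov}(Y_t-O_t\hat x_t)\preceq(1+\|X_t\|)\Gamma_t.\tag{4}
$$

In particular, $\max_t\|X_t\|\le\epsilon$ implies that $\mathbf K$ is $\epsilon$-accurate.

*Proof.* Consider the invertible map $\mathrm{col}(a,b)\mapsto\mathrm{col}(a,b-O_tK_t^*a)$. It sends $Y_{t-1}-O_{t-1}\hat x^*_{t-1}$ to $\mathrm{col}(\nu_t,Y_t-O_t\hat x_t^*)$, whose covariance is $\mathrm{diag}(H_t,\Gamma_t)$. It sends $O_{t-1}$ to $\mathrm{col}(CA,O_t(A-K_t^*CA))$. Computing $\Omega_{t-1}$ in these coordinates gives (2).

Equation (3) follows from

$$
\hat x_t-\hat x_t^*=(A-K_tCA)(\hat x_{t-1}-\hat x^*_{t-1})+(K_t-K_t^*)\nu_t .
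$$

By orthogonality, the left side of (4) equals $\Gamma_t+O_t\mathrm{Cov}(\hat x_t-\hat x^*_t)O_t^\top$. Since $\Gamma_t^{-1/2}O_t\Omega_t^{-1/2}$ has orthonormal columns, (4) holds. The trace of its first $N$ diagonal blocks gives the last claim. ∎

We will use the following standard bound.

**Lemma 2** ([17, Theorem 4.6.1]). Let $\hat W$ be the sample covariance of $n$ independent $\mathcal N(0,W)$ vectors in $\mathbb R^d$. If $\ell\ge1$ and $n\ge d+\ell$, then with probability at least $1-2e^{-\ell}$,

$$
-\eta W\preceq\hat W-W\preceq\eta W,\qquad \eta=O\big(\sqrt{(d+\ell)/n}\big).
$$

### 2.4 Discussion on the criterion

No finite sample size works if accuracy is measured relative to the optimal *state* error. Take $A=C=M=1$ and $(\mathrm{Var}\,x_1,R_1)=(1,2)$ or $(2,1)$. The Kalman gains are $1/3$ and $2/3$, and any gain has relative excess state error at least $1/8$ in one of the two models. The two output laws merge in total variation as $R_2\to\infty$. We therefore normalize by the look-ahead cost.

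## 3 Regression method

In $\mathbb E[Y_t\mid y_1,\dots,y_t]=O_t\hat x_t^*$, the coefficient of $y_t$ is $O_tK_t^*$. We estimate this coefficient and recover the gain by generalized least squares.

**Algorithm 1.** Split the trajectories into two batches of size $n=\lfloor L/2\rfloor$. For $t=1,\dots,M$:

1. On batch 1, regress $Y_t$ on $y_1,\dots,y_t$. Let $\hat B_t$ be the coefficient of $y_t$.
2. On batch 2, run the same regression. Let $\hat\Gamma_t$ be the sample covariance of the residuals.
3. Return $K_t=(O_t^\top\hat\Gamma_t^{-1}O_t)^{-1}O_t^\top\hat\Gamma_t^{-1}\hat B_t$.

**Theorem 1.** Let Assumption 1 hold. There is an absolute constant $c_1$ such that, if $L\ge c_1\big(m(M+N)+\ln(1/\delta)\big)/\epsilon$, Algorithm 1 achieves $\max_t\|X_t\|\le\epsilon$ with probability at least $1-\delta$ under every $\theta$.

*Proof.* Bold letters denote data matrices of batch 1, with one row per trajectory. Let $\Pi_t$ project $\mathbb R^n$ onto the orthogonal complement of the columns of $\mathbf y_1,\dots,\mathbf y_t$. Put $E_t=\Pi_{t-1}\mathbf y_t$, and let $\mathbf W_t$ be the data matrix of $Y_t-O_t\hat x_t^*$. The partitioned regression formula gives

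$$
\hat B_t-O_tK_t^*=\Gamma_t^{1/2}\,\Xi_t\,(E_t^\top E_t)^{-1/2},\qquad
\Xi_t:=\Gamma_t^{-1/2}\mathbf W_t^\top E_t(E_t^\top E_t)^{-1/2}.
$$

Condition on $\mathbf y_1,\dots,\mathbf y_t$. The rows of $\mathbf W_t$ are then independent $\mathcal N(0,\Gamma_t)$ vectors. Hence $\Xi_t$ is a standard Gaussian matrix, and it depends on $\mathbf W_t$ only through $(I-\Pi_t)\mathbf W_t$. The pairs $(E_s,\Xi_s)$ with $s>t$ are determined by $\Pi_t\mathbf Y_t=\Pi_t\mathbf W_t$. Therefore

$$
\Xi_t\ \text{ is independent of }\ \big((E_s,\Xi_s)_{s>t},\ \text{batch 2}\big).\tag{5}
$$

Let $\mathcal E$ be the event that, in both batches, the sample covariance of $(y_1,\dots,y_T)$ lies between $1/2$ and $2$ times the true covariance. By Lemma 2, $\mathbb P(\mathcal E)\ge1-\delta/2$. Schur complements are monotone, so on $\mathcal E$ we have $E_t^\top E_t\succeq nH_t/2$ and $\Gamma_t/2\preceq\hat\Gamma_t\preceq2\Gamma_t$. Write

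$$
G_t=\Lambda_t\Xi_t(E_t^\top E_t)^{-1/2}H_t^{1/2},\qquad
\Lambda_t=\Omega_t^{1/2}(O_t^\top\hat\Gamma_t^{-1}O_t)^{-1}O_t^\top\hat\Gamma_t^{-1}\Gamma_t^{1/2}.
$$

On $\mathcal E$, we have $\Lambda_t\Lambda_t^\top\preceq2\,\Omega_t^{1/2}(O_t^\top\hat\Gamma_t^{-1}O_t)^{-1}\Omega_t^{1/2}\preceq4I$.

Fix $t$ and a unit vector $s_t$, and run the dual system $s_{r-1}=(U_r-G_rV_r)^\top s_r$. By (3) and (2),

$$
s_t^\top X_ts_t=\sum_{r=1}^t|G_r^\top s_r|^2,\qquad |s_{r-1}|^2\le|s_r|^2+|G_r^\top s_r|^2 .
$$

Let $e_r$ be the unit vector along $\Lambda_r^\top s_r$, or a fixed unit vector if $\Lambda_r^\top s_r=0$. Put $\chi_r=|\Xi_r^\top e_r|^2$. The vector $e_r$ depends only on batch 2 and $(E_s,\Xi_s)_{s>r}$. By (5), the $\chi_r$ are independent $\chi^2_m$ variables.

On $\mathcal E$, we have $|G_r^\top s_r|^2\le(8/n)\chi_r|s_r|^2$. Backward induction gives

$$
1+s_t^\top X_ts_t\le\prod_{r=1}^t(1+8\chi_r/n)\le\exp\Big(\frac8n\sum_{r=1}^t\chi_r\Big).
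$$

The sum is $O(mM+\ell)$ with probability at least $1-e^{-\ell}$. Take $\ell=\ln(2M9^N/\delta)$, and apply a union bound over $t$ and over a $1/4$-net of the unit sphere with at most $9^N$ points. Since $\|X_t\|$ is at most twice the maximum of its quadratic form on the net, the theorem follows. ∎

## 4 Isotonic method

In this section $N=m=1$. Replacing $x_t,y_t,K_t$ by $CA^{-t}x_t,\ A^{-t}y_t,\ CK_t$ leaves $X_t$ and $\epsilon$-accuracy unchanged. We may thus assume $A=C=1$.

Write $k_t=K_t^*$, $S_t=1/\Omega_t$ and $a_t=S_{t-1}/H_t$. Then (2) reads

$$
V_t^2=a_t,\qquad U_t^2=(1-k_t)^2S_{t-1}/S_t=1-a_t .\tag{6}
$$

Thus $a_t$ is the rate at which the KF forgets past errors. We first estimate $a_t$ within a constant factor. We then cut the horizon into cells on which the KF forgets little, and solve a monotone regression problem on each cell. We use three batches of size $n=\lfloor L/3\rfloor$.

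### 4.1 Estimation of the forgetting rate

Put $y_0=0$, $v_0=-x_0$ and $R_0=P_0$, so that $y_0=x_0+v_0$. An *average* is a linear combination of the $y_s$ with weights summing to one. At time $t$, a *past average* uses only $y_0,\dots,y_t$, and a *future average* uses only $y_{t+1},\dots,y_T$. A past average $z=\sum_s\alpha_sy_s$ satisfies

$$
\mathrm{Var}(z-x_t)=\sum_{s=0}^t\alpha_s^2R_s+\sum_{j=1}^t\Big(\sum_{s<j}\alpha_s\Big)^2Q_j .\tag{7}
$$

The minimum of (7) is $P_t$. It is attained by $\hat x_t^*$, whose weights are nonnegative because $0<k_s<1$.

For a future average $z'$, the variance of $z'-x_t$ is $Q_{t+1}$ plus the time reversal of (7). Its minimum $P_t'\ge Q_{t+1}$ is therefore also attained at nonnegative weights. The errors $z-x_t$ and $z'-x_t$ are independent. Hence

$$
S_t=\min_{z'}\mathrm{Var}(z'-\hat x_t^*)=P_t+P_t'=\min_{z,z'}\mathrm{Var}(z'-z),\qquad
k_t=\frac{P_{t-1}+Q_t}{H_t}\le a_t .\tag{8}
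$$

From batch 1 we form $O(M^3)$ *candidate* averages:

- each single $y_s$;
- for each interval $I\subset\{0,\dots,T\}$ with at least two points and each $j\in I$, the average over $s\in I\setminus\{j\}$ with weights proportional to $1/\widehat{\mathrm{Var}}(y_s-y_j)$.

For $0\le t\le M$, let $(z_t,z_t')$ minimize $\widehat{\mathrm{Var}}(z'-z)$ on batch 2 over past and future candidates. Let $\sigma_t$ be the minimum. For $t\ge1$, let $h_t=\widehat{\mathrm{Var}}(y_t-z_{t-1})$ on batch 2, and put $\hat a_t=\sigma_{t-1}/h_t$.

**Lemma 3.** If $n$ exceeds a sufficiently large absolute multiple of $\ln(M/\delta)$, then with probability at least $1-\delta/2$, for all $t$,

$$
\mathrm{Var}(z_t'-z_t)\le204S_t,\qquad h_t\asymp H_t,\qquad a_t/615\le\hat a_t\le204a_t .
$$

*Proof.* Apply Lemma 2 to every $y_s-y_j$ on batch 1, and then to every difference of candidates on batch 2. With the stated probability, all these sample variances have relative error at most $1/2$.

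Fix $t$, and let $\alpha_s$ be the weights of $\hat x_t^*$. Let $i\ge0$ be the least index with $\sum_{j=i+1}^tQ_j\le4P_t$, and put $I=\{i,\dots,t\}$. If $i>0$, then $\sum_{j=i}^tQ_j>4P_t$, so (7) forces $\sum_{s<i}\alpha_s\le1/2$. In every case $\sum_{s\in I}\alpha_s\ge1/2$. The Cauchy–Schwarz inequality and (7) now give

$$
\sum_{s\in I}R_s^{-1}\ge\frac1{4P_t}.
$$

Let $j$ minimize $R_j$ over $I$. If $R_j\le8P_t$, the candidate $y_j$ has error variance at most $12P_t$.

Otherwise $\sum_{s\in I\setminus\{j\}}R_s^{-1}\ge1/(8P_t)$. For these $s$, we have $R_s\le\mathrm{Var}(y_s-y_j)\le2.5R_s$, so the sample variance $r_s$ of $y_s-y_j$ lies in $[R_s/2,4R_s]$. The candidate indexed by $(I,j)$ then has error variance at most

$$
4P_t+\frac{\sum R_sr_s^{-2}}{(\sum r_s^{-1})^2}\le4P_t+\frac{2}{\sum r_s^{-1}}\le68P_t .
$$

The reversed argument gives a future candidate with error variance at most $68P_t'$. Its interval is nonempty because $Q_{t+1}\le P_t'$. By (8), $S_t/2\le\sigma_t\le102S_t$ and $\mathrm{Var}(z_t'-z_t)\le204S_t$. Finally, since $S_{t-1}\le H_t$,

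$$
H_t\le\mathrm{Var}(y_t-z_{t-1})=H_t+\mathrm{Var}(\hat x^*_{t-1}-z_{t-1})\le205H_t .
$$

The remaining claims follow. ∎

From now on we condition on batches 1 and 2 and assume the event of Lemma 3.

Put $\gamma=1/5000$. Each time $t$ with $\hat a_t>\gamma$ forms a *heavy cell* by itself. Each maximal run of the other times is cut from left to right into *light cells*. A light cell is closed when its sum of $\hat a_t$ reaches $\gamma$ or the run ends. A cell with sum below $\gamma$ is either last or followed by a heavy cell. Consequently,

$$
\sum a_t\le\tfrac14\ \text{ on each light cell},\qquad \sum a_t\gtrsim1\ \text{ on any two consecutive cells}.\tag{9}
$$

### 4.2 Estimation of the gains on a cell

Consider a cell $\{b+1,\dots,e\}$. For $t$ in the cell, define

$$
u_t=y_t-z_b,\qquad \zeta=z_e'-z_b,\qquad \zeta'=z_e'-z_e,
$$

$$
p_t=\mathrm{Var}\,u_t,\qquad c_t=\mathrm{Cov}(u_t,\zeta).
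$$

By independence of the noises, $c_t=\mathrm{Var}(x_t-z_b)$. Hence

$$
0\le c_{b+1}\le\dots\le c_e\le\mathrm{Var}\,\zeta .\tag{10}
$$

For $b\le t\le e$, put $Z_t=\mathrm{Var}(\hat x_t^*-z_b)$. Orthogonality gives $p_t=H_t+Z_{t-1}$ and $c_t=k_tH_t+Z_{t-1}$. Therefore

$$
k_t=\frac{c_t-Z_{t-1}}{p_t-Z_{t-1}},\qquad Z_t=Z_{t-1}+k_t^2(p_t-Z_{t-1}).\tag{11}
$$

Since $z_e'-\hat x_e^*$ is orthogonal to $y_1,\dots,y_e$, the initial value of $Z$ for the next cell is

$$
\mathrm{Var}(\hat x_e^*-z_e)=Z_e-\mathrm{Var}\,\zeta+\mathrm{Var}\,\zeta'.\tag{12}
$$

The first cell starts from $Z_0=0$. Our method runs (11)–(12) with estimated moments and enforces (10).

**Algorithm 2.** Compute $z_t,z_t',h_t$ and the cells from batches 1 and 2. Set $\hat Z=0$. For each cell in order, use batch 3 as follows.

1. Compute $\hat p_t=\widehat{\mathrm{Var}}\,u_t$ and $\tilde c_t=\widehat{\mathrm{Cov}}(u_t,\zeta)$.
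2. On a heavy cell, put $\hat c_t=\tilde c_t$. On a light cell, let $\hat c$ minimize $\sum_t(\hat c_t-\tilde c_t)^2/h_t$ subject to $0\le\hat c_{b+1}\le\dots\le\hat c_e\le\widehat{\mathrm{Var}}\,\zeta$.
3. For $t=b+1,\dots,e$, return $K_t=(\hat c_t-\hat Z)/(\hat p_t-\hat Z)$, and update $\hat Z\leftarrow\hat Z+K_t^2(\hat p_t-\hat Z)$. If the denominator vanishes, use $K_t=0$.
4. Update $\hat Z\leftarrow\hat Z-\widehat{\mathrm{Var}}\,\zeta+\widehat{\mathrm{Var}}\,\zeta'$.

On a light cell, (6) and (8) give $1-a_t\le S_t/S_{t-1}\le(1-a_t)^{-1}$, so $S_t\asymp S_b$ by (9). The Riccati recursion gives

$$
\sum_{t=b+1}^eQ_t=P_e-P_b+\sum_{t=b+1}^ek_t^2H_t\le S_e+\sum_{t=b+1}^ea_tS_{t-1}\lesssim S_b .
$$

Write $\zeta=(z_e'-x_e)+(x_e-x_b)+(x_b-z_b)$. With Lemma 3 and (8), we obtain on every light cell

$$
S_t\asymp S_b\asymp\mathrm{Var}\,\zeta,\qquad p_t\asymp H_t\asymp h_t .\tag{13}
$$

Define $\tau>0$ by

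$$
\tau^2=n^{-2/3}+n^{-1}\ln(M/\delta).
$$

Put $\psi_t=(\hat c_t-c_t)/S_t$ on light cells and $\psi_t=0$ on heavy cells.

**Lemma 4.** If $\tau$ is below a small absolute constant, then with probability at least $1-\delta/2$ the following hold on every cell.

1. The sample variances of $\zeta'$, and of all linear combinations of $u_t$ and $\zeta$ for each $t$, have relative error $O(\tau)$.
2. $\sum_ta_t\psi_t^2\lesssim\tau^2$.

*Proof.* Part 1 is Lemma 2 with $d\le2$ and a union bound.

For part 2, fix a light cell. Put $w_t=S_b/h_t\asymp a_t$ and $\langle g,g'\rangle_w=\sum_tw_tg_tg_t'$. By (9), $\sum_tw_t\lesssim1$. Condition on the $n$ values of $\zeta$. By Lemma 2, we may suppose that $\beta=\widehat{\mathrm{Var}}\,\zeta$ equals $(1+O(\tau))\mathrm{Var}\,\zeta$.

Regressing $u_t$ on $\zeta$ shows that

$$
\tilde c/\beta=g^0+\xi,\qquad g^0=c/\mathrm{Var}\,\zeta,
$$

where $\xi$ is conditionally centered Gaussian with covariance at most $\mathrm{Cov}(u)/(n\beta)$. Since $u_t=v_t+(x_t-z_b)$ and $R_t\le H_t$, (10) and (13) give

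$$
\mathrm{Var}\langle\xi,g\rangle_w\le\frac{\sum_tw_t^2g_t^2R_t+\big(\sum_tw_t|g_t|\big)^2\,\mathrm{Var}\,\zeta}{n\beta}\lesssim\frac{|g|_w^2}{n}.
$$

Let $\mathcal C$ be the convex set of nondecreasing sequences with values in $[0,1]$. It contains $g^0$. Monotone $[0,1]$-valued functions have metric entropy $O(1/r)$ at radius $r$ in $L_2$ of any probability measure [16, Theorem 2.7.5]. The same bound therefore holds for $\mathcal C$ in $|\cdot|_w$. Dudley's entropy bound and Gaussian concentration [17] give, with probability at least $1-e^{-\ell}$,

$$
\sup_{g\in\mathcal C,\ |g-g^0|_w\le r}\langle\xi,g-g^0\rangle_w\lesssim\sqrt{r/n}+r\sqrt{\ell/n}.
$$

Take $\ell=\ln(4M/\delta)$, and let $r$ be a large absolute multiple of $\tau$. The supremum is then at most $r^2$.

The vector $\hat g=\hat c/\beta$ is the projection of $g^0+\xi$ onto $\mathcal C$, so $|\hat g-g^0|_w^2\le\langle\xi,\hat g-g^0\rangle_w$. If $|\hat g-g^0|_w>r$, the point at distance $r$ from $g^0$ on the segment $[g^0,\hat g]$ would make the supremum exceed $r^2$. Hence $|\hat g-g^0|_w\lesssim\tau$.

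Finally, $\hat c-c=\beta(\hat g-g^0)+(\beta-\mathrm{Var}\,\zeta)g^0$. Together with (13) and a union bound over the cells, this proves part 2. ∎

### 4.3 Sample complexity of the isotonic method

Let $d_t=(\hat Z-Z)/S_t$ be the error after time $t$. At the end of a cell it is evaluated after step 4 and (12). Thus $d_0=0$. Put

$$
\pi_t=a_t(\psi_t^2+\tau^2)+\tau^2\,\mathbf 1\{t\text{ ends a cell}\}.
$$

On the event of Lemma 4, the sum of $\pi_t$ over each cell is $O(\tau^2)$.

**Lemma 5.** There is an absolute $c_0>0$ with the following property. On the events of Lemmas 3 and 4, if $\tau\le c_0$ and $|d_{t-1}|\le c_0$, then

$$
G_t^2\lesssim a_td_{t-1}^2+\pi_t,\qquad |d_t|\le(1-a_t/2)|d_{t-1}|+O(\pi_t/\tau).
$$

*Proof.* Write $d=d_{t-1}$, and let $Z,\hat Z$ be the values entering step $t$.

*Light cells.* By (13), $\hat p_t-\hat Z=H_t(1+O(\tau+|d|))\asymp H_t$. By (11),

$$
(\hat p_t-\hat Z)(K_t-k_t)=(\hat c_t-c_t)-(1-k_t)(\hat Z-Z)-k_t(\hat p_t-p_t).
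$$

Since $k_tH_t\le S_{t-1}\asymp S_t$, the right side is $O(S_t(|\psi_t|+|d|+\tau))$. Hence

$$
G_t^2=(K_t-k_t)^2H_t/S_t\lesssim a_t(\psi_t^2+d^2+\tau^2).
$$

The updated value of $\hat Z$ equals

$$
(1-k_t)^2\hat Z+2k_t\hat c_t-k_t^2\hat p_t+(\hat p_t-\hat Z)(K_t-k_t)^2 .
$$

The updated $Z$ is the same expression without hats and without the last term. Subtracting and using (6), the new error is

$$
(1-a_t)d+O\big(a_t|\psi_t|+a_t\tau+G_t^2\big).
$$

At the end of the cell, step 4 adds $O(\tau)$, because $\mathrm{Var}\,\zeta$ and $\mathrm{Var}\,\zeta'$ are $O(S_e)$.

*Heavy cells.* Here $a_t\gtrsim1$, but $S_t$ and $S_{t-1}$ need not be comparable. Define

$$
\varphi(\kappa)=\mathrm{Var}(\zeta-\kappa u_t)-(1-\kappa)^2Z,
$$

and define $\hat\varphi$ with the sample variance and $\hat Z$. By (11), $\varphi(\kappa)=\varphi(k_t)+H_t(\kappa-k_t)^2$, and the value (12) equals $\mathrm{Var}\,\zeta'-\min\varphi$. In particular, $\varphi(k_t)\le\mathrm{Var}\,\zeta'\lesssim S_t$. Likewise, if $\hat\varphi$ is strictly convex, then $K_t$ minimizes it and step 4 returns $\widehat{\mathrm{Var}}\,\zeta'-\min\hat\varphi$.

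Substitute $\kappa=k_t+g\sqrt{S_t/H_t}$. By (6),

$$
(1-\kappa)^2S_{t-1}=S_t\big(\sqrt{1-a_t}-\sqrt{a_t}\,g\big)^2 .
$$

Lemma 3 gives $Z\lesssim S_{t-1}$, so $\mathrm{Var}(\zeta-\kappa u_t)\lesssim S_t(1+g^2)$. By Lemma 4,

$$
\frac{\hat\varphi(\kappa)-\varphi(k_t)}{S_t}=g^2-d\big(\sqrt{1-a_t}-\sqrt{a_t}\,g\big)^2+O\big(\tau(1+g^2)\big)
$$

for all $g$. The remainder is a quadratic polynomial in $g$, so its coefficients are $O(\tau)$. For small $c_0$, the right side is strictly convex. Its minimizer is $G_t=O(|d|+\tau)$, and its minimum is $-(1-a_t)d+O(d^2+\tau)$. Thus $d_t=(1-a_t)d+O(d^2+\tau)$.

In both cases the bound on $G_t^2$ holds. Using $2|\psi_t|\le\psi_t^2/\tau+\tau$, we also have $d_t=(1-a_t)d+O(a_td^2+\pi_t/\tau)$. For small $c_0$, the term $O(a_td^2)$ is at most $a_t|d|/2$. ∎

**Theorem 2.** Let $N=1$ and let Assumption 1 hold. There is an absolute constant $c_2$ such that, if

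$$
L\ge c_2\big(\epsilon^{-3/2}+\epsilon^{-1}\ln(M/\delta)\big),
$$

Algorithm 2 achieves $\max_tX_t\le\epsilon$ with probability at least $1-\delta$ under every $\theta$.

*Proof.* Work on the events of Lemmas 3 and 4. If nonnegative numbers $\mu_r$ have sum at most $\mu$ on each cell, then (9) and a geometric series over the cells give

$$
\sum_{r\le t}\mu_r\prod_{r<j\le t}(1-a_j/2)\lesssim\mu .\tag{14}
$$

Suppose $|d_r|\le c_0$ for all $r<t$. Lemma 5 and (14) give $|d_t|\lesssim\tau$, which is below $c_0$ when $c_2$ is large. By induction, $|d_t|\lesssim\tau$ for all $t$. Hence the sum of $G_t^2$ over each cell is $O(\tau^2)$.

By (6), $(U_t-G_tV_t)^2\le1-a_t/2+3G_t^2$. As long as $X_{t-1}\le1$, equation (3) yields

$$
X_t\le(1-a_t/2)X_{t-1}+4G_t^2 .
$$

A second induction with (14) gives $X_t\lesssim\tau^2$ for all $t$. This is at most $\epsilon$ when $c_2$ is large. ∎

## 5 Lower bounds

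We use the usual reduction to testing. Let $\mathrm{KL}$ denote the Kullback–Leibler divergence between the laws of one trajectory.

**Lemma 6.** Suppose that $p\ge2$ models have pairwise $\mathrm{KL}$ at most $\kappa$, and that no $\mathbf K$ is acceptable for two of them. A learner that returns acceptable gains with probability at least $1-\delta$ in each model needs $L\ge\ln((p-1)/\delta)/(4\kappa)$.

*Proof.* Under model 1, the acceptable set of some model $i\ne1$ has probability at most $\delta/(p-1)$. Under model $i$, it has probability at least $3/4$. Data processing gives $L\kappa\ge\frac34\ln((p-1)/\delta)-\ln2$. The claim follows since $(p-1)/\delta\ge4$. ∎

For $d\ge8$, the Varshamov–Gilbert bound [18, Lemma 2.9] gives a set $\mathcal B_d\subset\{0,1\}^d$ of at least $1+2^{d/8}$ vectors with pairwise Hamming distances at least $d/8$. For $d<8$, let $\mathcal B_d$ consist of the two constant vectors. For models indexed by $\mathcal B_d$, Lemma 6 gives

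$$
L\gtrsim\big(d+\ln(1/\delta)\big)/\kappa .\tag{15}
$$

### 5.1 Scalar systems

**Theorem 3.** Let $N=1$, let Assumption 1 hold, and let $\epsilon$ be below a small absolute constant. Then

$$
L^*\gtrsim\big(\min\{M,\epsilon^{-1/2}\}+\ln M+\ln(1/\delta)\big)/\epsilon .
$$

*Proof.* Normalize to $A=C=1$, and put $\lambda=120\sqrt\epsilon\le1/2$.

*First family.* Let $d=\min\{M,\lfloor1/(2\lambda)\rfloor\}$ and $r=20d$. For $b\in\mathcal B_d$, prescribe $F_t=\mathrm{Var}\,x_t$ by

$$
F_0=1,\qquad F_t=1+t/d+\lambda b_t\quad(1\le t\le d),\qquad F_{d+1}=4 .
$$

Then $Q_t=F_t-F_{t-1}>0$ and $Q_{d+1}\ge1$. Set $R_t=r$ for $t\le d$, and set all remaining noise variances to one.

Let $F=(F_1,\dots,F_d)^\top$. The vector $\tilde y=(y_1,\dots,y_d)^\top/\sqrt r$ has covariance $W=I+(F_{\min(s,t)})_{s,t}/r$, with $I\preceq W\preceq\frac98I$. Its covariance with $x_{d+1}$ is $F/\sqrt r$. For two distinct models, put $\Delta=|F-F'|$. Then

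$$
\lambda^2d/8\le\Delta^2\le\lambda^2d,\qquad \|W-W'\|_F\le\sqrt{2d}\,\Delta/r .
$$

The trajectory is generated from $(\tilde y,x_{d+1})$ by a rule that does not depend on $b$, and the covariance of this vector dominates $I$. Centered Gaussians with covariances $\Sigma,\Sigma'\succeq I$ have symmetrized divergence

$$
\tfrac12\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2\le\tfrac12\|\Sigma-\Sigma'\|_F^2 .
$$

Hence $\mathrm{KL}\lesssim\Delta^2/r\lesssim\epsilon$.

The optimal forecast of $y_{d+1}$ is $\beta^\top\tilde y$, where $\beta=W^{-1}F/\sqrt r$ and $|\beta|\le2.5\sqrt{d/r}$. We have

$$
W(\beta-\beta')=(F-F')/\sqrt r-(W-W')\beta' .
$$

The last term has norm at most $0.2\Delta/\sqrt r$. Thus $|\beta-\beta'|^2\ge\Delta^2/(4r)\ge22.5\,\epsilon$.

On the other hand, $J_d(\mathbf K^*)\le5$. The coefficient vector of an $\epsilon$-accurate filter is therefore within $\sqrt{5\epsilon}$ of $\beta$. No filter is $\epsilon$-accurate for two models, and (15) gives $L^*\gtrsim(d+\ln(1/\delta))/\epsilon$.

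*Second family.* Let $M\ge2$. In model $j\in\{1,\dots,M\}$, set $R_j=1+\lambda$, and set $P_0$ and all other noise variances to one. Data processing from the noises gives $\mathrm{KL}\lesssim\epsilon$.

Models $i<j$ share the value $p=P_{i-1}+1\in[1,2]$. Their gains at time $i$ are $p/(p+1+\lambda)$ and $p/(p+1)$, which differ by at least $\lambda/12=10\sqrt\epsilon$. In both models, $J_i(\mathbf K^*)\le4$ and $J_i(\mathbf K)-J_i(\mathbf K^*)\ge(K_i-K_i^*)^2$. Accuracy thus requires $|K_i-K_i^*|\le2\sqrt\epsilon$, which cannot hold in both. Lemma 6 gives $L^*\gtrsim\epsilon^{-1}\ln M$. ∎

### 5.2 Systems with at least two states

**Theorem 4.** Let $N\ge2$ and let Assumption 1 hold.

1. If $\epsilon$ is below a small absolute constant, then $L^*\gtrsim(mM+\ln(1/\delta))/\epsilon$.
2. There is $c>0$, depending only on $(A,C)$, such that the following holds for $M\ge2N$ and $\epsilon\le c$. A learner that achieves $f_1(\mathbf K)\le(1+\epsilon)f_1(\mathbf K^*)$ with probability at least $1-\delta$ under every $\theta$ needs $L\ge c\,(mM+\ln(1/\delta))/\epsilon$.

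*Proof.* Let $m_1=\min\{m,N-1\}\ge m/2$. Let $C_1$ and $y_t^{(1)}$ consist of the first $m_1$ rows of $C$ and $y_t$. Then $\ker C_1\ne\{0\}$.

Starting from any $q_0\ne0$, choose right inverses $B_t$ of $C_1$ such that

$$
q_t:=(I-B_tC_1)Aq_{t-1}\ne0 .
$$

This is possible: $Aq_{t-1}\ne0$, and the range of $B_t$ may be any complement of $\ker C_1$ that does not contain $Aq_{t-1}$. Note that $C_1q_t=0$ for $t\ge1$.

*Part 1.* Scale $q_0$ so that $|O_Mq_M|=1$. Put $d=m_1M$ and $\lambda^2=100\epsilon/d$, and split $b\in\mathcal B_d$ into blocks $b_t\in\{0,1\}^{m_1}$. Let $\xi\in\mathbb R$, $g_t\in\mathbb R^{m_1}$ and $w_t\in\mathbb R^N$ be independent standard Gaussians. For $\eta>0$ and $t\le M$, set

$$
x_0=q_0\xi+\eta w_0,\qquad
\omega_t=(\eta^{-1}B_t+\lambda q_tb_t^\top)g_t+\eta w_t,\qquad
R_t=\mathrm{diag}(\eta^2I_{m_1},\eta^{-4}I_{m-m_1}).\tag{16}
$$

For $t>M$, set $Q_t=\eta^2I$ and $R_t=I/(mN)$. All covariances are positive definite.

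Define a reference filter, which does not depend on $b$, by

$$
\bar x_0=0,\qquad \iota_t=y_t^{(1)}-C_1A\bar x_{t-1},\qquad \bar x_t=A\bar x_{t-1}+B_t\iota_t .
$$

Its error satisfies

$$
x_t-\bar x_t=(I-B_tC_1)\big(A(x_{t-1}-\bar x_{t-1})+\omega_t\big)-B_tv_t^{(1)} .
$$

The matrix $I-B_tC_1$ annihilates $B_t$ and fixes $q_t$. Hence, in mean square as $\eta\to0$,

$$
x_t-\bar x_t\to q_t\Big(\xi+\lambda\sum_{j\le t}b_j^\top g_j\Big),\qquad \eta\,\iota_t\to g_t .\tag{17}
$$

For $t\le M$, replace $y_t^{(1)}$ by $\eta\iota_t$ and multiply the other outputs by $\eta^2$. Replace $Y_M$ by $Y_M-O_M\bar x_M$. This transformation is linear, causal, invertible and independent of $b$.

Since $\eta^2x_t\to0$, the transformed past converges to $g=\mathrm{col}(g_1,\dots,g_M)$ together with independent standard noise. The transformed future converges to

$$
O_Mq_M\,(\xi+\lambda b^\top g)+\mathrm{col}(v_{M+1},\dots,v_T).
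$$

The limit is a nondegenerate Gaussian regression model with the following properties.

- Its pairwise divergences are at most $\lambda^2|b-b'|^2/2\le50\epsilon$.
- Its optimal cost at time $M$ is $2$, and its past has identity covariance.
- Its optimal coefficient matrix $\Theta_b$ equals $\lambda O_Mq_Mb^\top$ on $g$ and zero elsewhere. Hence $\|\Theta_b-\Theta_{b'}\|_F^2\ge12.5\,\epsilon$.

These quantities are continuous functions of a nondegenerate covariance, and $\mathcal B_d$ is finite. For small $\eta$, we therefore have $\mathrm{KL}\le51\epsilon$ and $\|\Theta_b-\Theta_{b'}\|_F^2>12\epsilon$.

Any gain sequence gives a forecast $O_M(\hat x_M-\bar x_M)$ that is linear in the transformed past, with a coefficient matrix $\Theta$ independent of $b$. For small $\eta$, accuracy in model $b$ requires $\|\Theta-\Theta_b\|_F^2\le3\epsilon$. This cannot hold for two models, and (15) proves part 1.

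*Part 2.* We add one step that amplifies the reference error until it dominates the summed cost.

If $CAq_{t-1}=0$, then $q_t=Aq_{t-1}$. By observability, there is $s\in\{M-N+1,\dots,M\}$ with $CAq_{s-1}\ne0$. Use (16) for $t<s$, with $d=m_1(s-1)\ge mM/4$ and a value of $\lambda$ with $\lambda^2d\le1$, fixed below.

Choose $\phi\in\mathbb R^m$, $r\in\mathbb R^N$ and a unit vector $q\in\mathbb R^N$ such that

$$
\phi^\top CAq_{s-1}=1,\qquad \phi^\top Cr=1,\qquad \phi^\top Cq=0 .
$$

With a new standard Gaussian $g_*$, put $\omega_s=(r+\eta^{-3}q)g_*+\eta w_s$. Let $R_s$ have eigenvalue $\eta^2$ along $\phi$ and $\eta^{-6}$ on $\phi^\perp$. For $t>s$, put $Q_t=\eta^2I$ and $R_t=\eta^{-6}I$.

Transform the outputs before time $s$ as in part 1. By (17), with $g=\mathrm{col}(g_1,\dots,g_{s-1})$,

$$
\phi^\top(y_s-CA\bar x_{s-1})\to\xi+\lambda b^\top g+g_* .
$$

Multiply the $\phi^\perp$ component of $y_s$, and every later $y_t$, by $\eta^3$. These converge to $CA^{t-s}q\,g_*$ plus independent standard noise. The limit is again nondegenerate, and it has the following properties.

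- Its pairwise divergences are at most $\lambda^2d/2$.
- The transformed outputs up to time $s$ have covariance at least $I/4$, because $\lambda|b|\le1$.
- The optimal forecast of the next $N$ transformed outputs is $O_Mq\,\mathbb E[g_*\mid\text{past}]$. Its coefficient on $g$ is $-\lambda O_Mq\,b^\top/(2+|Cq|^2)$.

Comparison with the zero gains gives

$$
\limsup_{\eta\to0}\eta^6f_1(\mathbf K^*)\le N\sum_{j=0}^{2N-1}\big(\|CA^j\|^2+m\big)=:D .
$$

The KF minimizes every $J_t$. An acceptable $\mathbf K$ therefore satisfies $J_s(\mathbf K)-J_s(\mathbf K^*)\le\epsilon f_1(\mathbf K^*)$. For small $\eta$, its coefficient matrix is within squared Frobenius distance $5D\epsilon$ of the optimal one.

The limiting optimal matrices have pairwise squared distances at least

$$
\frac{\lambda^2d\;\sigma_{\min}(O_M)^2}{8\,(2+\|C\|^2)^2}.
$$

Choose $\lambda^2d$ to be a multiple of $\epsilon$, depending only on $(A,C)$, that makes this quantity exceed $20D\epsilon$. For small $\epsilon$ we still have $\lambda^2d\le1$. The acceptable sets are then disjoint for small $\eta$, and (15) applies. ∎

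**Corollary 1.** Let Assumption 1 hold, let $M\ge N$, and let $\epsilon$ be below a small absolute constant. Then the solution of Problem 1 satisfies (1).

*Proof.* For $N\ge2$, combine Theorems 1 and 4 with Lemma 1. For $N=1$, the smaller of the bounds in Theorems 1 and 2 matches Theorem 3. ∎

## 6 Discussions

The closest work is [1], from which we take the model, the data and the look-ahead cost. At a fixed $\theta$, Theorem 1 gives additive error $\epsilon$ with $O\big(f_1(\mathbf K^*)(mT+\ln(1/\delta))/\epsilon\big)$ trajectories, for $\epsilon\le f_1(\mathbf K^*)$. This improves the rate in [1, Theorem 4] and requires no initial gain or step size. By (4), both of our methods also guarantee relative accuracy for every linear function of the future outputs.

The works [4–9] concern constant covariances. Kutoyants [10] studies asymptotically efficient adaptive filters for a hidden scalar autoregression. Kozdoba et al. [11] give finite-sample estimates of constant variances in a random walk regression. In those problems, the number of unknown parameters does not grow with the horizon.

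The two cases of (1) differ because of what positivity of $Q_t$ implies. For one state, it makes the sequence (10) monotone, so a cell of any length has bounded metric entropy. For two states, the correlations within $Q_t$ can move freely at every step, and (16) stores a new regression coefficient in each of them.

Several ingredients are classical.

- Identity (2) is the backward recursion of the state smoother [19], and (8) is the two-filter decomposition [12].
- Step 3 of Algorithm 1 is a split-sample version of the growth curve estimator [13]. Property (5) is a form of Bartlett's decomposition.
- Weighting by estimated inverse variances is studied in [14].
- The rate $n^{-2/3}$ is the usual rate of isotonic regression [15], and Lemma 4 uses the standard entropy argument for least squares [16].

We assume Gaussian noise and have not optimized the constants. For $N=1$, Theorem 2 also bounds the sample complexity of the summed cost $f_1$, but we do not claim that it is sharp for that weaker criterion.

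## 7 Example

Consider

$$
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.
$$

Both $A$ and $O_M$ are orthogonal. In (16), we may take $q_t=(0,1)^\top$ and $B_t=(1,-1)^\top$, which gives

$$
Q_t=\begin{bmatrix}\eta^{-1}\\ \lambda b_t-\eta^{-1}\end{bmatrix}\begin{bmatrix}\eta^{-1}\\ \lambda b_t-\eta^{-1}\end{bmatrix}^\top+\eta^2I,\qquad R_t=\eta^2,\qquad t\le M .
$$

Only the process covariances depend on $b$. This perfectly conditioned system therefore needs on the order of $M/\epsilon$ trajectories even if $P_0$ and all $R_t$ are known. At fixed accuracy and confidence, any scalar system needs only $O(\ln M)$.

## 8 Conclusion

We have determined, up to absolute constants, how many trajectories are needed to learn a finite-horizon Kalman filter under arbitrary noise covariances. On long horizons, a scalar system needs on the order of $\epsilon^{-3/2}+\epsilon^{-1}\ln M$ trajectories. Every system with at least two states that satisfies Assumption 1 needs on the order of $mM/\epsilon$. Any guarantee for vector systems that is sublinear in the horizon must therefore restrict the covariances.
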